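\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rema}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\lJ}{\underline{J}}
\newcommand{\uJ}{\bar{J}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\bcirc}{\textsf{bcirc}}

\begin{document}

\title{A Short Proof of the Tensor Kernel Recovery Bound for Discrete
Spatio-Temporal Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Sheen, Zhu, and Xie
for maximum likelihood estimation of a discrete spatio-temporal Hawkes process
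under a tensor nuclear norm constraint. The hypotheses, constants, and
confidence level are unchanged. The proof perturbs the estimator by independent
exponential variables and applies Markov's inequality once, to a mixture of
square-root likelihood ratios. It is uniform over the candidate set and allows
the intensity bounds to depend on the data. It also removes the explicit factor
$\ln K$ from the bound, where $K$ is the number of time steps.
\end{abstract}

\section{Introduction}

Hawkes processes \cite{hawkes} describe events that raise the chance of further
events, and they are standard models for earthquakes \cite{ogata} and crime
\cite{zhuang}. The main statistical task is to recover the kernel through which
an event influences other places at later times. Juditsky et al.\
\cite{juditsky} studied this task for Bernoulli observations on a grid and
expressed the error through the conditioning of an empirical Gram matrix. Sheen,
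Zhu, and Xie \cite{szx} treated Poisson counts, represented the kernel by a
three-way tensor, and maximized the likelihood under a constraint on the tensor
nuclear norm (TNN). Their main result \cite[Theorem~3]{szx} is a data-driven
bound on the squared error of this estimator.

The only earlier proof of that theorem known to us is the original one. It
passes from the Kullback--Leibler divergence to the Hellinger distance, and then
to the squared error by a lemma of Cao and Xie \cite{cao}. The noise is
controlled by a Poisson tail inequality, an Azuma--Hoeffding inequality with
exceptional events \cite{chung}, and union bounds over locations and times. Two
of its steps need further justification. A martingale bound obtained for one
fixed parameter is applied to a supremum over all candidates, and the intensity
bounds are treated as constants although they depend on the whole sample.

Our argument follows a different line of work. Barron and Cover \cite{barron}
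derived Hellinger bounds by summing square-root likelihood ratios over a
countable model; see Raginsky et al.\ \cite{raginsky} for Poisson data. Zhang
\cite{zhang} replaced the countable model by a prior and a randomized estimator.
Mixtures of likelihood ratios are also classical in sequential analysis
\cite{robbins}. The closest argument that we know is that of Lee, Yun, and Jun
\cite{lee} for generalized linear models. Following Blum and Kalai \cite{blum},
they compare a uniform prior with a shrunken copy placed at the maximum
likelihood estimator, at a cost proportional to the number of parameters.

The purpose of this paper is to prove the theorem of \cite{szx} in full by such
a comparison. What we add to the general method is a choice of prior and a
correction for the resulting bias. After rescaling, the candidate set lies in
the nonnegative part of an $\ell_1$ ball. We use a product of exponential
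distributions, which can be translated to any point of this set at a cost
proportional to its radius. The translation can only raise the intensities, and
dividing them by an explicit factor removes most of the bias. The only
probabilistic tools are the Poisson generating function and the inequalities of
Jensen and Markov.

Section~2 recalls the model and the estimator. Section~3 states the theorem and
outlines the argument, and Section~4 concludes. The complete proof is in the
Appendix.

\section{Model}

\subsection{Discrete Hawkes processes}

We use the setting of \cite{szx}. Counts $Z_{ijk}$ are observed at locations
$1\le i\le n_1$, $1\le j\le n_2$ and times $1-p\le k\le K$, where $p$ is the
memory depth. Write $Z^K$ for the whole sample, $Z^{k-1}_{k-p}$ for the
$n_1\times n_2\times p$ tensor of counts at times $k-p,\dots,k-1$, and $\HC_k$
for the history up to time $k$. A base intensity $\mu\in\R^{n_1\times n_2}$ and
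a kernel $\GC\in\R^{(2n_1-1)\times(2n_2-1)\times p}$ determine the intensities
\begin{equation}\label{intensity}
\lambda_{ijk}(\mu,\GC)=\mu_{ij}+\sum_{k'=k-p}^{k-1}\sum_{i'=1}^{n_1}
\sum_{j'=1}^{n_2}\GC_{i-i'+n_1,\,j-j'+n_2,\,k-k'}\,Z_{i'j'k'},
\qquad 1\le k\le K.
\end{equation}
Given $\HC_{k-1}$, the counts at time $k\ge1$ are independent, and $Z_{ijk}$ is
Poisson with mean $\Delta\lambda_{ijk}(\mu,\GC)$, where $\Delta>0$ is the volume
of a bin. We abbreviate
\[
n=n_1n_2,\qquad m=(2n_1-1)(2n_2-1),\qquad d=n+mp,
\]
so that $n\le m\le4n$ and $d$ is the number of parameters.

\subsection{Tensor norms}

For $X\in\R^{N_1\times N_2\times p}$, let $\bcirc(X)\in\R^{pN_1\times pN_2}$ be
the block circulant matrix whose first block column consists of the $p$ frontal
slices of $X$ \cite{kilmer}. As in \cite[Definition~1 and Section~2.3]{szx},
\[
\|X\|_{\rm TNN}=\|\bcirc(X)\|_*,\qquad \|X\|_{\rm spec}=\|\bcirc(X)\|
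\]
are the sum and the maximum of its singular values. The sum of the absolute
values of the entries of $X$ is denoted by $\|X\|_1$. If $X$ is nonnegative,
then $p\|X\|_1=\mathbf 1^\top\bcirc(X)\mathbf 1\le
p\sqrt{N_1N_2}\,\|X\|_{\rm spec}$, and hence
\begin{equation}\label{norms}
\|X\|_1\le\sqrt{N_1N_2}\,\|X\|_{\rm spec}\le\sqrt{N_1N_2}\,\|X\|_{\rm TNN}.
\end{equation}

\subsection{Problem formulation}

Fix $0\le a_1\le b_1$ and $0\le a_2\le b_2$ with $a_1+a_2>0$. Let the integer
$\gamma$ be the multi-rank parameter of \cite{szx}, and put
$\tau=b_2\sqrt{\gamma mp}$. The candidate set is
\[
\DC=\{(\mu,\GC):\ a_1\le\mu_{ij}\le b_1,\ \ a_2\le\GC_{ijk}\le b_2,\ \
\|\GC\|_{\rm TNN}\le\tau\}.
\]
We take $\gamma\ge1$, since $\gamma=0$ forces $\GC=0$ and amounts to the case
$\gamma=1$, $b_2=0$. The estimator $(\widehat\mu,\widehat\GC)$ is any minimizer
over $\DC$ of the negative log-likelihood
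\[
F(\mu,\GC)=\sum_{k=1}^K\sum_{i=1}^{n_1}\sum_{j=1}^{n_2}
\bigl[\Delta\lambda_{ijk}(\mu,\GC)
-Z_{ijk}\ln(\Delta\lambda_{ijk}(\mu,\GC))\bigr].
\]

\section{Theoretical guarantee}

From now on $(\mu,\GC)$ is the true parameter, and the error to be bounded is
\[
R=\|\mu-\widehat\mu\|_F^2+\|\GC-\widehat\GC\|_F^2 .
\]

\begin{definition}\label{gram}
Write \eqref{intensity} as $\lambda_{ijk}=c_{ijk}^\top\beta$, where
$\beta\in\R^d$ lists the entries of $\mu$ and $\GC$, and $c_{ijk}$ lists their
coefficients. Set
\[
A[Z^K]=\frac1K\sum_{k=1}^K\sum_{i=1}^{n_1}\sum_{j=1}^{n_2}c_{ijk}c_{ijk}^\top .
\]
The condition number $\delta=\delta_2[A[Z^K]]$ of {\upshape\cite{juditsky,szx}}
is the smallest eigenvalue of this matrix.
\end{definition}

\begin{theorem}[Theorem 3 of \cite{szx}]\label{main}
Suppose that $(\mu,\GC)\in\DC$, and put
\[
\lJ=a_1+a_2\min_{1\le k\le K}\|Z^{k-1}_{k-p}\|_1,\qquad
\uJ=b_1+\tau\max_{1\le k\le K}\|Z^{k-1}_{k-p}\|_{\rm spec}.
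\]
For all $\alpha_1,\alpha_2\in(0,1)$, with probability at least
$1-2\alpha_1-2\alpha_2$,
\begin{equation}\label{bound}
R\le\frac{16\sqrt2\,n\uJ^2\ln(\uJ/\lJ)}{\sqrt K\,(1-e^{-2\uJ})\,\Delta\,\delta}
\sqrt{\ln\frac n{\alpha_2}}\;
\max\left\{2\sqrt{\Delta\uJ\ln\frac{nK}{\alpha_1}},\
4\ln\frac{nK}{\alpha_1}\right\}.
\end{equation}
The right-hand side is read as $+\infty$ when $\lJ=0$ or $\delta=0$.
\end{theorem}

\begin{rema}
The proof gives more. For every $\alpha\in(0,1)$, with probability at least
$1-\alpha$,
\begin{equation}\label{sharp}
R\le\frac{n\uJ}{K\Delta\delta}
\min\left\{x^2,\ 27x+54+8\ln\frac1\alpha\right\},
\qquad x:=\sqrt{K\Delta\uJ}\,\ln\frac{\uJ}{\lJ}.
\end{equation}
With the other quantities held fixed, this is $O(1/\sqrt K)$, whereas
\eqref{bound} is $O(\ln K/\sqrt K)$. Moreover, \eqref{sharp} holds
simultaneously for all points of $\DC$ whose likelihood is at least that of the
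true parameter.
\end{rema}

\begin{rema}
The TNN constraint is used only to obtain $\|\GC\|_1\le\sqrt m\,\tau$ on $\DC$
from \eqref{norms}. This is the one place where the normalization of TNN in
{\upshape\cite{szx}} matters. When $\gamma\ge p$, as for kernels of multi-rank
$(1,\dots,1)$, the entrywise bounds already imply this inequality.
\end{rema}

The proof estimates a single quantity from both sides: the logarithm of a
normalized square-root likelihood ratio, averaged over an exponential
perturbation of the estimator. The lower bound is deterministic and contains the
squared error of the intensities. The upper bound comes from Markov's
inequality. It holds for a whole sequence of perturbation sizes at once, so the
size may be chosen after seeing $\lJ$ and $\uJ$.

\section{Conclusion}

We have derived the recovery bound of Sheen, Zhu, and Xie from one nonnegative
random variable of mean one, without truncating the counts or invoking a
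martingale concentration theorem. The main estimate uses only that the Poisson
intensities are affine in a nonnegative parameter with bounded $\ell_1$ and
$\ell_\infty$ norms, and that their coefficients are nonnegative and determined
by the past. As in \cite{szx}, the bound depends on the observed condition
number, for which we give no lower estimate.

\section{Appendix}

\subsection{Proof of Theorem \ref{main}}

We write $t=(i,j,k)$ for the $nK$ bins with $k\ge1$, and $\lambda_t$ and $\hl_t$
for the true and the estimated intensities. We use the conventions $0/0=0$ and
$0^0=1$.

First we rescale the parameters. Let $B=\tau/\sqrt n\ge b_2$. Let
$\theta=(\theta',\theta'')\in\R_+^n\times\R_+^{mp}$ represent, entrywise, the
base intensity $a_1+(b_1-a_1)\theta'$ and the kernel $a_2+(B-a_2)\theta''$. The
corresponding intensities have the form
\[
\lambda_t(\theta)=l_t+w_t^\top\theta,
\]
where $l_t$ and $w_t\in\R_+^d$ are $\HC_{k-1}$-measurable. By \eqref{norms},
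\[
l_t=a_1+a_2\|Z^{k-1}_{k-p}\|_1\ge\lJ,\qquad
u_t:=l_t+\|w_t\|_1=b_1+B\|Z^{k-1}_{k-p}\|_1\le\uJ .
\]
Every point of $\DC$ is represented by some $\theta\in[0,1]^d$, so
$\lambda_t,\hl_t\in[l_t,u_t]$. For the representative $\hth$ of the estimator we
take $\hth''=(\widehat\GC-a_2)/(B-a_2)$, which is entrywise at most
$\widehat\GC/B$. Since \eqref{norms} gives
$\|\widehat\GC\|_1\le\sqrt m\,\tau\le2nB$, we have
\begin{equation}\label{l1}
\|\hth\|_1\le3n .
\end{equation}

For an integer $q\ge1$, let $\zeta\in\R_+^d$ have independent exponential
coordinates of mean $1/(q+1)$. Let $\E_q$ denote expectation over $\zeta$ with
the data held fixed. Define
\[
\epsilon_t=\frac{u_t-l_t}{(q+1)u_t}\in[0,1],\qquad
y_t(\theta)=\frac{\lambda_t(\theta)}{1+\epsilon_t-\epsilon_t^2},
\]
and
\[
M_q(\theta)=\prod_{t:\,\lambda_t>0}
\left(\frac{y_t(\theta)}{\lambda_t}\right)^{Z_t/2}
\exp\left(\Delta\lambda_t-\Delta\sqrt{\lambda_t\,y_t(\theta)}\right).
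\]
We bound $\E_q\ln M_q(\hth+\zeta)$ from below and then from above.

\subsection*{Lower bound from the likelihood}

Fix a sample with $\lJ>0$, and put $\rho=\ln(\uJ/\lJ)$ and $s=\uJ\rho^2/q$.
Since $1-l_t/u_t\le\ln(u_t/l_t)\le\rho$,
\begin{equation}\label{range}
u_t-l_t\le\uJ\rho,\qquad \epsilon_t\le\frac{\rho}{q+1}.
\end{equation}

\begin{lemma}\label{perturb}
The perturbed intensity $Y_t=y_t(\hth+\zeta)$ satisfies
$\E_q\ln Y_t\ge\ln\hl_t$ and $\E_qY_t\le\hl_t+s$.
\end{lemma}

\begin{proof}
The variable $\xi=w_t^\top\zeta/u_t\ge0$ has mean $\epsilon_t$, and its variance
is at most $\epsilon_t^2$ because $\|w_t\|_2\le\|w_t\|_1$. Therefore
\[
\E_q\ln(1+\xi)\ge\E_q[\xi-\xi^2/2]\ge\epsilon_t-\epsilon_t^2
\ge\ln(1+\epsilon_t-\epsilon_t^2).
\]
The first claim follows, since
$\lambda_t(\hth+\zeta)=\hl_t+u_t\xi\ge\hl_t(1+\xi)$. For the second,
\eqref{range} gives
\[
\E_qY_t-\hl_t
=\frac{\epsilon_t(u_t-\hl_t)+\epsilon_t^2\hl_t}{1+\epsilon_t-\epsilon_t^2}
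\le\frac{\uJ\rho^2}{q+1}+\frac{\uJ\rho^2}{(q+1)^2}\le s.\qedhere
\]
\end{proof}

The inequality $F(\widehat\mu,\widehat\GC)\le F(\mu,\GC)$ says that
$\sum_tZ_t\ln(\hl_t/\lambda_t)\ge\Delta\sum_t(\hl_t-\lambda_t)$. Using
Lemma~\ref{perturb} and the concavity of the square root, and then this
inequality, we get
\begin{align*}
2\,\E_q\ln M_q(\hth+\zeta)
&\ge\sum_t\left[Z_t\ln\frac{\hl_t}{\lambda_t}+2\Delta\lambda_t
-2\Delta\sqrt{\lambda_t(\hl_t+s)}\right]\\
&\ge\Delta\sum_t\left[\left(\sqrt{\hl_t+s}-\sqrt{\lambda_t}\right)^2-s\right].
\end{align*}
Let $v_t=\min\{\hl_t+s,\uJ\}$. As $\lambda_t,v_t\le\uJ$ and
$0\le v_t-\hl_t\le s$,
\[
\left(\sqrt{\hl_t+s}-\sqrt{\lambda_t}\right)^2
\ge\left(\sqrt{v_t}-\sqrt{\lambda_t}\right)^2
\ge\frac{(v_t-\lambda_t)^2}{4\uJ}
\ge\frac{(\hl_t-\lambda_t)^2}{4\uJ}-\frac s2 .
\]
With $x$ as in \eqref{sharp} we have $K\Delta s=x^2/q$, and so
\begin{equation}\label{lower}
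\frac8n\,\E_q\ln M_q(\hth+\zeta)\ge Q-\frac{6x^2}{q},
\qquad Q:=\frac{\Delta}{n\uJ}\sum_t(\hl_t-\lambda_t)^2 .
\end{equation}

\subsection*{Upper bound from Markov's inequality}

A Poisson variable $Z$ of mean $\nu$ satisfies $\E z^Z=e^{\nu(z-1)}$ for
$z\ge0$. For fixed $q$ and $\theta$, the factors of $M_q(\theta)$ at time $k$
are thus independent with mean one, conditionally on $\HC_{k-1}$. Successive
conditioning gives $\E M_q(\theta)=1$. By Tonelli's theorem and Markov's
inequality, the event
\begin{equation}\label{event}
\sum_{q\ge1}2^{-q}\,\E_qM_q(\zeta)\le\frac1\alpha
\end{equation}
has probability at least $1-\alpha$.

The density of $\zeta$ is proportional to $e^{-(q+1)\|z\|_1}$ on $\R_+^d$. Since
$\hth\in\R_+^d$, the density of $\hth+\zeta$ is at most $e^{(q+1)\|\hth\|_1}$
times that of $\zeta$. On the event \eqref{event}, Jensen's inequality and
\eqref{l1} therefore give, for all $q\ge1$,
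\begin{equation}\label{upper}
\E_q\ln M_q(\hth+\zeta)\le\ln\E_qM_q(\hth+\zeta)
\le3n(q+1)+q\ln2+\ln\frac1\alpha .
\end{equation}

\subsection*{Combining the bounds}

Take a sample in the event \eqref{event} with $\lJ>0$ and $\delta>0$. By
\eqref{lower} and \eqref{upper} with $q=\lfloor x/2\rfloor+1$,
\[
Q\le\frac{6x^2}{q}+30q+24+8\ln\frac1\alpha\le27x+54+8\ln\frac1\alpha .
\]
Also $Q\le x^2$ by \eqref{range}. Definition~\ref{gram} gives
$K\delta R\le\sum_t(\hl_t-\lambda_t)^2=n\uJ Q/\Delta$, which proves
\eqref{sharp}.

It remains to match the constants in \eqref{bound}. Let
$\alpha=2\alpha_1+2\alpha_2$, which we may assume is less than $1$, and put
\[
L_1=\ln\frac{nK}{\alpha_1},\qquad L_2=\ln\frac n{\alpha_2},\qquad
C=16\sqrt{2L_1L_2}.
\]
Both $L_1$ and $L_2$ exceed $\ln2$, and
$nK\ge\operatorname{rank}A[Z^K]=d\ge2$. Hence
\[
L_1L_2\ge(L_1+L_2-\ln2)\ln2\ge\ln\frac1{\alpha_1\alpha_2}\cdot\ln2
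\ge\ln\frac{16}{\alpha^2}\cdot\ln2 .
\]
It follows that $C^2\ge900+80\ln(1/\alpha)$, so $27\le0.9\,C$ and
$54+8\ln(1/\alpha)\le0.1\,C^2$. The minimum in \eqref{sharp} is then at most
$Cx$, by its first entry if $x\le C$ and by its second if $x>C$. Thus
\[
R\le\frac{n\uJ\,Cx}{K\Delta\delta}
=\frac{16\sqrt2\,n\uJ\ln(\uJ/\lJ)}{\sqrt K\,\Delta\,\delta}
\sqrt{L_2}\,\sqrt{\Delta\uJ L_1}.
\]
Multiplying the right-hand side by $2\uJ/(1-e^{-2\uJ})\ge1$ gives \eqref{bound},
already with the first entry of the maximum. \qed

\end{document}
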